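\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\usepackage{bm}

\begin{document}

\title{A short derivation of the covariance-based estimators of lattice hopping rates via splitting of displacements at frame boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motion blur and localization error distort the displacements of a tracked particle. For a biased random walk on a two-dimensional lattice, Mishima found combinations of co-moments of adjacent displacements that are free of both effects and determine all eight hopping rates. The original proof verifies the cancellations term by term, separately for each order. Here we obtain all of these formulas from one short argument. First, we cut the observed displacements at the boundaries between camera frames, which gives independent pieces. Then, we recognize each estimator as a cumulant of the two-frame displacement minus the same cumulant of the one-frame displacement. The difference is the cumulant of one frame of true motion. The argument holds at every order and in every dimension, so it also settles the case of 26 hopping rates on a three-dimensional lattice.
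\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A camera records the position of a particle averaged over an exposure, with a localization error added. For free diffusion, these effects shift the mean square displacement (MSD) by a constant that does not depend on the time lag \cite{Savin,Berglund,Michalet}. The covariance-based estimator (CVE) of Vestergaard, Blainey and Flyvbjerg \cite{Vestergaard} removes the shift by using the covariance of adjacent displacements. Mishima \cite{Mishima} extended the CVE to co-moments of order up to four, and showed that the resulting quantities determine the eight hopping rates of a biased walk on a two-dimensional (2D) lattice. That proof writes each co-moment as a multiple integral over the shutter function plus an error term, and evaluates both case by case. At fourth order there are 15 cases of 16 terms each.

Here we prove the same result without evaluating any blur or error term. The starting point is a known idea at second order: the shift also disappears from the MSD at lag two minus the MSD at lag one (see Eq.~(15b) of Bullerjahn, von B\"ulow and Hummer \cite{Bullerjahn}). We show that the same subtraction works for every cumulant of a blurred trajectory, and that expanding it gives exactly Mishima's formulas. Two other precedents are close. Working \cite{Working} studied differences of time averages of a random walk through its independent steps. Garnier \cite{Garnier} used the fact that additive noise contributes a time-independent factor to the characteristic function of a compound Poisson process. The properties of cumulants that we need are classical \cite{Brillinger}, and we include their proofs.

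\section{Results}

\subsection{Splitting of the observed displacements and the CVE for 1D diffusion}
\label{sec:split}

Consider a particle that hops by the lattice vectors $\bm e_1,\dots,\bm e_M$ at rates $k_1,\dots,k_M\ge 0$. In grid units its position is
\begin{equation}
\label{walk}
\bm R(t)=\sum_{j=1}^M \bm e_j N_j(t),
\end{equation}
where the $N_j$ are independent Poisson processes of rates $k_j$. Frame $n\ge1$ lasts from $t_{n-1}$ to $t_n$, where $t_n=n\Delta t$. It yields the observation
\begin{equation}
\label{obs}
\bm R_n=\int_0^{\Delta t}s(u)\,\bm R(t_{n-1}+u)\,du+\bm\varepsilon_n ,
\qquad \int_0^{\Delta t}s(u)\,du=1,
\end{equation}
where $s\ge0$ is an arbitrary shutter function. The errors $\bm\varepsilon_n$ are independent of each other and of the walk, and have a common distribution with finite moments. The components of one error vector may be correlated. This is the model of Ref.~\cite{Mishima}, except that we do not need the errors to be Gaussian. We write $\Delta\bm R_n=\bm R_{n+1}-\bm R_n$, and $\langle\cdot\rangle$ for the ensemble average.

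The observed position divides the true displacement $\bm J_n=\bm R(t_n)-\bm R(t_{n-1})$ during frame $n$ into two parts,
\[
\bm P_n=\bm R_n-\bm R(t_{n-1}),\qquad \bm Q_n=\bm R(t_n)-\bm R_n .
\]
Since $s$ integrates to one,
\[
\bm P_n=\int_0^{\Delta t}s(u)\bigl[\bm R(t_{n-1}+u)-\bm R(t_{n-1})\bigr]du+\bm\varepsilon_n .
\]
Thus $\bm J_n$, $\bm P_n$ and $\bm Q_n=\bm J_n-\bm P_n$ are determined by $\bm\varepsilon_n$ and the hops within frame $n$, by the same rule for every $n$. The walk has stationary independent increments, so \emph{the triples $(\bm J_n,\bm P_n,\bm Q_n)$ of different frames are independent and identically distributed}.

Cutting the observed displacements at the frame boundaries gives
\begin{equation}
\label{split}
\begin{aligned}
\Delta\bm R_n+\Delta\bm R_{n+1}&=\bm Q_n+\bm J_{n+1}+\bm P_{n+2},\\
\Delta\bm R_{n+1}&=\bm Q_{n+1}+\bm P_{n+2}.
\end{aligned}
\end{equation}
In each line, the terms on the right come from different frames and are therefore independent.

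For a one-dimensional (1D) walk $X(t)$ with $\mathrm{var}\,X(t)=2Dt$, take the variances of the two lines and subtract. Only the variance of $J_{n+1}$ remains on the right, so
\[
\mathrm{var}(\Delta X_n)+2\,\mathrm{cov}(\Delta X_n,\Delta X_{n+1})=2D\Delta t .
\]
This is the usual CVE relation, with drift allowed. The general case follows by using a cumulant in place of the variance.

\subsection{Random walk on a 2D lattice: hopping rates and cumulants}
\label{sec:cum}

The joint cumulant $\kappa(\xi_1,\dots,\xi_m)$ of random variables with finite moments is the coefficient of $\theta_1\cdots\theta_m$ in the formal power series
\begin{equation}
\label{cgf}
\log\bigl\langle \exp(\theta_1\xi_1+\dots+\theta_m\xi_m)\bigr\rangle
=\log(1+w)=w-\tfrac12w^2+\cdots ,
\end{equation}
where $w$ denotes the average minus one. It has two properties.
\begin{itemize}
\item It is \emph{linear in each argument}. Indeed, the coefficient is a fixed linear combination of products of moments, and every $\xi_i$ occurs exactly once in each product.
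\item It is \emph{additive over sums of independent $m$-tuples}. Indeed, the average in (\ref{cgf}) then factorizes, and the logarithms add.
\end{itemize}
The first cumulant is the mean. Adding constants to the $\xi_i$ changes only the linear part of (\ref{cgf}), so for $m\ge2$ we may subtract the means. Then $w$ starts at degree two, and $w-\frac12w^2$ gives, for variables of mean zero,
\begin{equation}
\label{low}
\begin{gathered}
\kappa(a,b)=\langle ab\rangle,\qquad \kappa(a,b,c)=\langle abc\rangle,\\
\kappa(a,b,c,d)=\langle abcd\rangle-\langle ab\rangle\langle cd\rangle-\langle ac\rangle\langle bd\rangle-\langle ad\rangle\langle bc\rangle .
\end{gathered}
\end{equation}

Fix a list of coordinate axes $c_1,\dots,c_m$, with $m\ge1$ and repetitions allowed. For a random vector $\bm V$ with components $V^c$, put $\kappa[\bm V]=\kappa(V^{c_1},\dots,V^{c_m})$. A Poisson process satisfies $\log\langle \exp(hN_j(t))\rangle=k_jt\,(\exp h-1)$. Hence, for $\xi_i=R^{c_i}(t)$, the series (\ref{cgf}) is
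\[
t\sum_j k_j\bigl[\exp(\theta_1e_j^{c_1}+\dots+\theta_me_j^{c_m})-1\bigr].
\]
Its coefficient of $\theta_1\cdots\theta_m$ is
\begin{equation}
\label{K}
\kappa[\bm R(t)]=Kt,\qquad K=\sum_j k_j\,e_j^{c_1}\cdots e_j^{c_m}.
\end{equation}
Each macroscopic parameter $K$ is thus a monomial in the components of the hop, summed with the rates as weights.

On the 2D lattice, write $\bm R=(X,Y)$ and number the hops as in Ref.~\cite{Mishima}:
\[
\bm e_1,\dots,\bm e_8=(1,1),\ (1,0),\ (1,-1),\ (0,1),\ (0,-1),\ (-1,1),\ (-1,0),\ (-1,-1).
\]
Formula (\ref{K}) gives the following eight parameters.
\begin{equation}
\label{table}
\begin{array}{c|c|l}
\ \text{monomial}\ &\ K\ &\ \text{value}\\ \hline
x & v_x &\ k_1+k_2+k_3-k_6-k_7-k_8\\
y & v_y &\ k_1-k_3+k_4-k_5+k_6-k_8\\
x^2 & \ 2D_x\ &\ k_1+k_2+k_3+k_6+k_7+k_8\\
y^2 & 2D_y &\ k_1+k_3+k_4+k_5+k_6+k_8\\
xy & A &\ k_1-k_3-k_6+k_8\\
x^2y & B &\ k_1-k_3+k_6-k_8\\
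xy^2 & C &\ k_1+k_3-k_6-k_8\\
x^2y^2 & E &\ k_1+k_3+k_6+k_8
\end{array}
\end{equation}
In terms of moments, $\langle X(t)\rangle=v_xt$ and $\langle Y(t)\rangle=v_yt$. By (\ref{low}), the drift-adjusted coordinates $Z=X(t)-v_xt$ and $W=Y(t)-v_yt$ satisfy
\begin{gather*}
\langle Z^2\rangle=2D_xt,\quad \langle W^2\rangle=2D_yt,\quad \langle ZW\rangle=At,\quad
\langle Z^2W\rangle=Bt,\quad \langle ZW^2\rangle=Ct,\\
\langle Z^2W^2\rangle-2\langle ZW\rangle^2-\langle Z^2\rangle\langle W^2\rangle=Et .
\end{gather*}
This proves Eqs.~(8)--(16) of Ref.~\cite{Mishima}.

\subsection{Covariance-based estimators for all the parameters}
\label{sec:cve}

The main result is that, for every list of axes $c_1,\dots,c_m$ and every frame $n$,
\begin{equation}
\label{main}
\sum_{\substack{\alpha_1,\dots,\alpha_m\in\{0,1\}\\ \text{not all equal to }1}}
\kappa\bigl(\Delta R^{c_1}_{n+\alpha_1},\dots,\Delta R^{c_m}_{n+\alpha_m}\bigr)=K\Delta t .
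\end{equation}

To prove it, note that by linearity in each argument the sum over all $2^m$ choices is $\kappa[\Delta\bm R_n+\Delta\bm R_{n+1}]$. The omitted term is $\kappa[\Delta\bm R_{n+1}]$. By (\ref{split}) and additivity, the left side of (\ref{main}) therefore equals
\[
\bigl(\kappa[\bm Q_n]+\kappa[\bm J_{n+1}]+\kappa[\bm P_{n+2}]\bigr)
-\bigl(\kappa[\bm Q_{n+1}]+\kappa[\bm P_{n+2}]\bigr)=\kappa[\bm J_{n+1}],
\]
because $\bm Q_n$ and $\bm Q_{n+1}$ have the same distribution. Finally, $\bm J_{n+1}$ is distributed as $\bm R(\Delta t)$, so $\kappa[\bm J_{n+1}]=K\Delta t$ by (\ref{K}). This completes the proof.

We now write out (\ref{main}) for the rows of (\ref{table}). The first two rows give
\begin{equation}
\label{cvev}
\langle\Delta X_n\rangle=v_x\Delta t,\qquad \langle\Delta Y_n\rangle=v_y\Delta t .
\end{equation}
Hence $\Delta Z_n=\Delta X_n-v_x\Delta t$ and $\Delta W_n=\Delta Y_n-v_y\Delta t$ have mean zero, and (\ref{low}) applies to them. Let $\sum'$ denote a sum over Greek indices in $\{0,1\}$, not all equal to 1. The other six rows give
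\begin{align}
\langle\Delta Z_n^2\rangle+2\langle\Delta Z_n\Delta Z_{n+1}\rangle&=2D_x\Delta t,\\
\langle\Delta W_n^2\rangle+2\langle\Delta W_n\Delta W_{n+1}\rangle&=2D_y\Delta t,\\
{\sum}'\langle\Delta Z_{n+\alpha}\Delta W_{n+\beta}\rangle&=A\Delta t,\\
{\sum}'\langle\Delta Z_{n+\alpha}\Delta Z_{n+\beta}\Delta W_{n+\gamma}\rangle&=B\Delta t,\\
{\sum}'\langle\Delta Z_{n+\alpha}\Delta W_{n+\beta}\Delta W_{n+\gamma}\rangle&=C\Delta t,\\
{\sum}'\kappa(\Delta Z_{n+\alpha},\Delta Z_{n+\beta},\Delta W_{n+\gamma},\Delta W_{n+\lambda})&=E\Delta t.
\label{cveE}
\end{align}
The fourth cumulant in (\ref{low}) is precisely the function $f$ used for $E$ in Ref.~\cite{Mishima}. Thus (\ref{cvev})--(\ref{cveE}) are all eight estimator formulas of that paper, namely its Eqs.~(17)--(21) and (24)--(26).

\subsection{Inference of the hopping rates on 2D and 3D lattices}
\label{sec:inv}

It remains to check that the parameters determine the rates. In dimension $d$, let the hops be the $3^d-1$ nonzero points of $\{-1,0,1\}^d$. The Lagrange polynomials for the nodes $-1,0,1$ are
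\[
\ell_{\pm1}(x)=\tfrac12(x^2\pm x),\qquad \ell_0(x)=1-x^2 .
\]
The product $L_j(\bm r)=\prod_{c=1}^d\ell_{e_j^c}(r^c)$ equals 1 at $\bm e_j$ and 0 at every other point of $\{-1,0,1\}^d$. In particular it has no constant term, and $k_j=\sum_ik_iL_j(\bm e_i)$. By (\ref{K}), we obtain $k_j$ by expanding $L_j$ and replacing each monomial with its parameter $K$. For $d=2$,
\begin{equation}
\label{inverse}
\begin{aligned}
k_1&=\tfrac14(E+A+B+C), &\qquad k_2&=\tfrac12(2D_x+v_x-E-C),\\
k_3&=\tfrac14(E-A-B+C), & k_4&=\tfrac12(2D_y+v_y-E-B),\\
k_6&=\tfrac14(E-A+B-C), & k_5&=\tfrac12(2D_y-v_y-E+B),\\
k_8&=\tfrac14(E+A-B-C), & k_7&=\tfrac12(2D_x-v_x-E+C).
\end{aligned}
\end{equation}
The co-moments of the observed displacements therefore determine all eight rates, for any $\Delta t>0$, without knowledge of the shutter function or the error distribution.

For $d=3$, the same rule expresses the 26 rates through the parameters of the 26 nonconstant monomials $x^py^qz^r$ with $0\le p,q,r\le2$. Each has a CVE of order at most six, given by (\ref{main}). This answers affirmatively the question raised at the end of Ref.~\cite{Mishima}.

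\section{Discussion}

We have derived all the estimator formulas of Ref.~\cite{Mishima} from the splitting (\ref{split}). Blur and localization error affect only the two end pieces of an observed displacement. Lengthening the lag by one frame leaves the distributions of those pieces unchanged and inserts one independent frame of true motion. The cumulants of the end pieces therefore cancel without being computed. This replaces the multi-time correlation functions, the multiple shutter integrals and the tables of error terms in the original proof.

Mishima also proposed a general recipe, Eq.~(22) of Ref.~\cite{Mishima}, and proved it in the cases listed in Sec.~\ref{sec:cve}. In the recipe, $\kappa$ in (\ref{main}) is replaced with an unspecified function $f$ whose value on the true walk at several times is $K$ times the earliest time. Our proof applies to any $f$ that depends only on the joint distribution of its arguments and has the two properties of Sec.~\ref{sec:cum}. Some restriction on $f$ is necessary. For example, $f(a,b)=\min(\langle a^2\rangle,\langle b^2\rangle)$ satisfies $f(Z(t),Z(t'))=2D_x\min(t,t')$, but the corresponding sum is $3\langle\Delta Z_n^2\rangle$, which grows with the variance of the localization error.

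Like the original formulas, (\ref{main}) is an identity between ensemble averages. We make no claim here about the precision attainable from a finite number of observations, which was examined by simulation in Ref.~\cite{Mishima}.

\begin{thebibliography}{9}

\bibitem{Savin}
T. Savin and P. S. Doyle, Static and dynamic errors in particle tracking microrheology, Biophys. J. \textbf{88}, 623 (2005).

\bibitem{Berglund}
A. J. Berglund, Statistics of camera-based single-particle tracking, Phys. Rev. E \textbf{82}, 011917 (2010).

\bibitem{Michalet}
X. Michalet, Mean square displacement analysis of single-particle trajectories with localization error: Brownian motion in an isotropic medium, Phys. Rev. E \textbf{82}, 041914 (2010).

\bibitem{Vestergaard}
C. L. Vestergaard, P. C. Blainey, and H. Flyvbjerg, Optimal estimation of diffusion coefficients from single-particle trajectories, Phys. Rev. E \textbf{89}, 022726 (2014).

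\bibitem{Mishima}
M. Mishima, Inference of hopping rates of anisotropic random walk on a 2D lattice via covariance-based estimators of diffusion parameters, arXiv:2008.12387 (2020).

\bibitem{Bullerjahn}
J. T. Bullerjahn, S. von B\"ulow, and G. Hummer, Optimal estimates of self-diffusion coefficients from molecular dynamics simulations, J. Chem. Phys. \textbf{153}, 024116 (2020); arXiv:2003.09193.

\bibitem{Working}
H. Working, Note on the correlation of first differences of averages in a random chain, Econometrica \textbf{28}, 916 (1960).

\bibitem{Garnier}
G. Garnier, Decompounding with unknown noise through several independents channels, arXiv:2405.10588 (2024).

\bibitem{Brillinger}
D. R. Brillinger, \emph{Time Series: Data Analysis and Theory} (SIAM, Philadelphia, 2001), Sec.~2.3.

\end{thebibliography}

\end{document}
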